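# A projection-free proof of Ay's theorem on the farthest points from an exponential family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal E$ be a $d$-dimensional exponential family on a finite set. Ay proved that the projectable local maximizers of the Kullback–Leibler divergence from $\mathcal E$ lie in the closure of an exponential family $\mathcal E^*\supset\mathcal E$ of dimension at most $\frac12(d^2+7d+4)$. Matúš and Ay obtained the bound $3d+2$ for all local maximizers. We derive this stronger form from the definitions in two short steps, using only linear algebra and the positivity of the divergence. No projection, derivative or polytope occurs in the proof.

*Key words and phrases.* Kullback–Leibler divergence, exponential family, mutual information, interpolation.

## 1. Introduction

### 1.1. The motivation

Infomax principles describe learning as the maximization of quantities such as the mutual information. The mutual information is the divergence from the family of factorizable distributions, and this led Ay [2] to study the local maximizers of the divergence $D_{\mathcal E}$ from any exponential family $\mathcal E$. His main theorem ([2], Theorem 3.5) concerns those maximizers that have a nearest point in $\mathcal E$. It places them in the closure of one exponential family $\mathcal E^*\supset\mathcal E$ of dimension at most $\frac12(d^2+7d+4)$, where $d=\dim\mathcal E$. Matúš and Ay ([7], Proposition 3) covered all local maximizers and lowered the bound to $3d+2$. (For the contents of [7] we follow the accounts in [3], [9] and [10].)

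The usual route to such results starts by projecting the maximizer onto $\mathcal E$. In [2], the differentiability of the projection and a gradient computation determine the values of a maximizer on its support. A separate study of the fibers of the projection bounds the size of the support. The later proofs of the support bound in [1], Corollary 3, and [11], Section 6, also rest on a projection theorem: the closure of $\mathcal E$ contains a nearest point, and this point is characterized by its expectation values. We show that a nearest point is not needed at all.

### 1.2. An illustration with two binary units

Let $p$ be a strictly positive distribution on $\{0,1\}^2$. Adding a small multiple of
$$u=\delta_{(0,0)}-\delta_{(1,0)}-\delta_{(0,1)}+\delta_{(1,1)}$$
preserves both marginals, so it changes $D(p\|q)$ by the *same* amount for every strictly positive factorizable $q$. For a suitable sign this amount is positive. Hence $p$ is not a local maximizer, and we did not have to know which $q$ is nearest.

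The maximizer $\frac12(\delta_{(0,0)}+\delta_{(1,1)})$ has a support that leaves no room for such a perturbation. Number the configurations by $\varphi=\omega_1+2\omega_2$. The weights $\exp(-n\varphi^2(\varphi-3)^2)$ are $1,e^{-4n},e^{-4n},1$, and after normalization they converge to this maximizer. The general proof consists of the same two steps.

### 1.3. The results

The perturbation shows that every function on the support of a local maximizer can be interpolated by the generators of $\mathcal E$ and the constants (Proposition 3.1). This single fact bounds the support and also gives the exponential form of the maximizer on it. An explicit limit then yields the theorem with the bound $3d+2$ (Theorem 3.2).

Both statements are known, and the contribution is their short derivation. Its ingredients have the following precedents.

- Moving $p$ while keeping its expectation values fixed is Ay's idea ([2], Proposition 3.2). Proposition 3.1 is the dual form of the resulting affine independence of the support (compare [1]).
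- The cancellation that lets us avoid the projection is implicit in the formula for $D_{\mathcal E}$ in terms of the conjugate log-Laplace transform ([6] and [10]).
- The squared polynomial in the second step comes from the classical proof that cyclic polytopes are neighborly (see [4]). The use of these polytopes in the present problem goes back to [7].
- Limits of the kind we take occur in [2], and they are combined with a linear system on the support in [5] and [9].

As a complement, which the proof does not use, we show that the dimension bound cannot be lowered below $2d+2$ (Proposition 3.4).

## 2. Notation and preliminaries

Fix a nonempty finite set $\Omega$. We write $\bar{\mathcal P}(\Omega)\subset\mathbb R^\Omega$ for the simplex of probability distributions and $\mathcal P(\Omega)$ for its strictly positive part. Operations on functions are pointwise.

For $p_0\in\mathcal P(\Omega)$ and a linear subspace $V\subset\mathbb R^\Omega$ containing the constants, put
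$$\mathcal E(p_0,V):=\{q\in\mathcal P(\Omega):\ \ln(q/p_0)\in V\}.$$
This is an *exponential family* of dimension $\dim V-1$. Its elements are the normalizations of the functions $p_0e^f$, $f\in V$. In the language of [2], the family generated by $p_0$ and $v_1,\dots,v_d$ is the one with $V=\operatorname{span}\{1,v_1,\dots,v_d\}$.

For distributions with $\operatorname{supp}p\subset\operatorname{supp}q$, the *divergence* is
$$D(p\|q):=\sum_{\omega\in\operatorname{supp}p}p(\omega)\ln\frac{p(\omega)}{q(\omega)}.$$
Since $\ln x\ge 1-1/x$, with equality only at $x=1$, we have
$$D(p\|q)>0\qquad\text{if }\operatorname{supp}p=\operatorname{supp}q\text{ and }p\ne q.\tag{2.1}$$

For an exponential family $\mathcal E$, the function
$$D_{\mathcal E}(p):=\inf_{q\in\mathcal E}D(p\|q)$$
is finite on $\bar{\mathcal P}(\Omega)$. Its local maxima are not required to be strict. A point is *projectable* if the infimum is attained.

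MAIN EXAMPLE, PART 1. Let $\Omega=\{0,1\}^N$ with $N\geq1$, let $p_0$ be uniform and let $V$ be spanned by $1$ and the coordinates $\omega_1,\dots,\omega_N$. Then $\mathcal F:=\mathcal E(p_0,V)$ is the $N$-dimensional family of strictly positive product distributions, and $D_{\mathcal F}$ measures the dependence among the $N$ units.

## 3. Results and applications

The proofs are collected in Section 4.

### 3.1. The main results

**PROPOSITION 3.1.** *Suppose that $\mathcal E=\mathcal E(p_0,V)$ has dimension $d$ and that $p$ is a local maximizer of $D_{\mathcal E}$ with support $\Sigma$. Then every real function on $\Sigma$ is the restriction of an element of $V$. In particular,*
$$|\Sigma|\le d+1\qquad\text{and}\qquad p=p_0e^f\ \text{ on }\Sigma\ \text{ for some }f\in V.\tag{3.1}$$

**THEOREM 3.2.** *Suppose that $\mathcal E=\mathcal E(p_0,V)$ has dimension $d$. Take any injective function $\varphi\colon\Omega\to\mathbb R$ and put*
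$$V^*:=V+\operatorname{span}\{\varphi,\varphi^2,\dots,\varphi^{2d+2}\},\qquad\mathcal E^*:=\mathcal E(p_0,V^*).$$
*Then $\mathcal E\subset\mathcal E^*$, $\dim\mathcal E^*\le 3d+2$, and every local maximizer of $D_{\mathcal E}$, projectable or not, lies in the closure of $\mathcal E^*$.*

REMARKS 3.3. (i) Since
$$\tfrac12(d^2+7d+4)-(3d+2)=\tfrac12d(d+1)\ge0,$$
Theorem 3.2 contains Theorem 3.5 of [2] for every $d$. Also, (3.1) gives the support bound of Proposition 3.2 of [2] and the existence of the representation in its Corollary 3.4.

(ii) If the inclusion $\mathcal E\subset\mathcal E^*$ is not required, dimension $2d+2$ suffices. Indeed, by Lagrange interpolation the function $f$ in (3.1) may be replaced by a polynomial in $\varphi$ of degree at most $d$. The proof of Theorem 3.2 then works with $V^*=\operatorname{span}\{1,\varphi,\dots,\varphi^{2d+2}\}$.

### 3.2. An application and a lower bound

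MAIN EXAMPLE, PART 2. The injective function $\varphi(\omega)=\sum_{i=1}^N2^{i-1}\omega_i$ already belongs to $V$. Therefore every local maximizer of $D_{\mathcal F}$ is a limit of distributions proportional to
$$\exp\Bigg(\sum_{i=1}^N\theta_i\omega_i+\sum_{k=2}^{2N+2}\lambda_k\varphi(\omega)^k\Bigg),\qquad\theta_i,\lambda_k\in\mathbb R.$$
These form an explicit family of dimension at most $3N+1$ that contains $\mathcal F$.

The next statement shows that the bound in Remark 3.3(ii) is optimal.

**PROPOSITION 3.4.** *For every $d\ge0$ there is a $d$-dimensional exponential family $\mathcal E$ with the following property. Any exponential family whose closure contains all projectable global maximizers of $D_{\mathcal E}$ has dimension at least $2d+2$.*

### 3.3. Some problems and comments

(i) When $\mathcal E\subset\mathcal E^*$ is required, the best general bound lies between $2d+2$ and $3d+2$. We do not know its value for $d\ge1$.

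(ii) The first-order analysis in [2] and [6] also identifies a maximizer with its projection conditioned on the support. Theorem 3.2 does not need this fact, and we do not reprove it.

## 4. Proofs

**PROOF OF PROPOSITION 3.1.** All sums run over $\Sigma$. Suppose that the restrictions of the elements of $V$ form a proper subspace of $\mathbb R^\Sigma$. Then some nonzero $u\in\mathbb R^\Sigma$ is orthogonal to all of them. Replacing $u$ by $-u$ if necessary, we may assume that
$$c:=\sum u\ln\frac{p}{p_0}\ge0.$$
The space $V$ contains $1$ and contains $\ln(q/p_0)$ for every $q\in\mathcal E$. Hence
$$\sum u=0\qquad\text{and}\qquad\sum u\ln\frac pq=c\quad\text{for all }q\in\mathcal E.$$
Extend $u$ by zero to $\Omega$. For all small $t>0$, the vector $p':=p+tu$ is a distribution with support $\Sigma$, and every $q\in\mathcal E$ satisfies
$$D(p'\|q)=\sum p'\ln\frac{p'}{p}+\sum(p+tu)\ln\frac pq=D(p'\|p)+tc+D(p\|q).$$
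Taking the infimum over $q$ and using (2.1), we obtain
$$D_{\mathcal E}(p')=D(p'\|p)+tc+D_{\mathcal E}(p)>D_{\mathcal E}(p).$$
Since $t$ can be arbitrarily small, this contradicts the local maximality of $p$.

Thus the restriction map $V\to\mathbb R^\Sigma$ is onto. Comparing dimensions gives $|\Sigma|\le d+1$, and any preimage of the function $\ln(p/p_0)$ on $\Sigma$ serves as $f$. ∎

**PROOF OF THEOREM 3.2.** We have $V\subset V^*$ and $\dim V^*-1\le d+(2d+2)$, which gives the first two claims. Let $p$ be a local maximizer, with $\Sigma$ and $f$ as in (3.1), and put
$$g:=\prod_{\sigma\in\Sigma}\big(\varphi-\varphi(\sigma)\big)^2.$$
This is a polynomial in $\varphi$ of degree $2|\Sigma|\le2d+2$, so $g\in V^*$. It vanishes on $\Sigma$ and is positive elsewhere, because $\varphi$ is injective. Hence $p_0e^{f-ng}$ equals $p$ on $\Sigma$ and tends to $0$ off $\Sigma$ as $n\to\infty$. Its total mass $Z_n$ therefore tends to $1$, and
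$$\mathcal E^*\ni\frac{p_0e^{f-ng}}{Z_n}\longrightarrow p.\qquad∎$$

The main theorem is now proved. Only the lower bound relies on outside results, namely the following two.

(a) Let $w=(w_1,\dots,w_m)\colon\Omega\to\mathbb R^m$. The support of any point in the closure of an exponential family generated by $w_1,\dots,w_m$ has the form $w^{-1}(F)$, where $F$ is a face of the polytope $\operatorname{conv}w(\Omega)$, possibly the whole polytope ([9], Proposition 8).

(b) For each $m$ there is a constant $C_m$ such that a polytope in $\mathbb R^m$ with at most $M$ vertices has at most $C_mM^{\lfloor m/2\rfloor}$ faces. This is the asymptotic form of the upper bound theorem [8].

**PROOF OF PROPOSITION 3.4.** Let $\Omega=\{0,\dots,d\}\times\{1,\dots,n\}$, let $p_0$ be uniform and let $V$ consist of the functions of the first coordinate. Then $\mathcal E=\mathcal E(p_0,V)$ has dimension $d$, and its elements are $q(i,j)=r(i)/n$ with $r$ a strictly positive distribution. If $p_1$ denotes the first marginal of $p$, then
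$$D(p\|q)=\ln n+\sum_{(i,j)\in\operatorname{supp}p}p(i,j)\ln\frac{p(i,j)}{p_1(i)}+D(p_1\|r).$$
The middle term is nonpositive, and the last term has infimum $0$ over $r$. So $D_{\mathcal E}\le\ln n$. Equality holds when $p$ is uniform on the graph of a map $\{0,\dots,d\}\to\{1,\dots,n\}$, and the infimum is then attained at $q=p_0$. This gives $n^{d+1}$ projectable global maximizers with distinct supports.

If they all lie in the closure of a family of dimension at most $2d+1$, then (a) and (b) imply
$$n^{d+1}\le C_{2d+1}\big((d+1)n\big)^d.$$
This fails when $n$ is large enough. ∎
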